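# The minimax price of ignoring the sites in regression for spatial functional random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary random field $(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, is observed on a cube. It has a functional covariate, a bounded response, a Hölder regression function, a polynomial mixing exponent $\theta$ and a local dependence exponent $\varepsilon$. We compare the minimax uniform error of all estimators with that of the estimators which ignore where each observation was made. On a set of positive probability where small ball probabilities are of order $h^D$, we find the exact rate exponent of the latter for every $\theta>0$, and of the former for $\theta\ge N/2$. For Brownian covariates in $L^2$, Lipschitz regression and $\varepsilon\le1/4$, we find both errors with their exact constants, for every $\theta>0$, on suitable sets of typical curves. They differ whenever $\varepsilon>0$.

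## 1. Introduction

Curves recorded at many sites are common in oceanography, soil science and environmental monitoring. Their nonparametric analysis combines functional methods (Ferraty and Vieu [11]) with kernel estimation on random fields (Tran [18], Carbon et al. [5]). Dabo-Niang, Rachdi and Yao [7] studied the functional Nadaraya–Watson estimate under a mixing condition and a local dependence condition; see also Krebs [14]. These works give sufficient conditions for consistency and for rates of convergence.

The estimate analysed in [7] is unchanged if the observations are shuffled among the sites. We call such an estimator *site-blind*. Nearest neighbour rules in the covariate space, local polynomials and series estimators are site-blind too. In their simulations, however, the authors of [7] use only neighbouring sites, on the ground that the dependence should enter the estimator. This raises a basic question: when do the sites help in estimating the regression function, and by how much? That function depends only on the law of one observation, and for ergodic Markov chains empirical estimators of linear functionals of this law are efficient (Greenwood and Wefelmeyer [13]). One might therefore expect no gain.

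We answer the question with a single function $A(b)$, given in (3.1). Roughly speaking, if balls of radius $h$ have probability $p$, estimation at resolution $h$ at one point requires $p^{-A(0)}$ observations. On a set with $p^{-\beta}$ disjoint balls, site-blind estimators require at least $p^{-A(\beta)}$ observations. The kernel estimate attains this bound in finite dimension and in a range of infinite-dimensional cases. In contrast, a median of spatially local kernel estimates needs only $p^{-A(0)}$ observations, whatever the entropy of the set, under a condition on $\theta$ which is void in infinite dimension. Corollary 5 gives the precise ranges.

For example, take dimension $D$, smoothness $s\le1$ with $s<D$, and the strongest local dependence condition. Site-blind estimators attain the exponent of independent sampling (Stone [17]) if and only if $\theta\ge N(1+D/s)$. Unrestricted estimators attain it if and only if $\theta\ge N(1+s/D)$.

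Among related works, Deb and Mukherjee [8] bound empirical processes under every polynomial rate of absolute regularity. Medians of block means were used for mixing data by Lerasle and Oliveira [15]. The closest estimator to ours is the median-of-means Nadaraya–Watson estimator of Lovas and Tukora [16] for strongly mixing sequences. Their uniform bound requires each block to be uniformly accurate with probability above $1/2$. Theorem 3 shows that this is not available in the range that concerns us, so we prove instead that different blocks fail at different points. The main tool for this is a covariance inequality of Dehling and Philipp [9]. We also borrow the smooth maximum device, as in Chatterjee [6].

Section 2 describes the model and the estimators, and Section 3 states the results. Examples, including Brownian curves, are treated in Section 4. Section 5 discusses what remains open. The proofs are in the Appendix.

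## 2. General setting

We equip $\mathbb Z^N$ with the maximum norm. Let $(\mathcal E,d)$ be a separable semi-metric space with open balls $B(x,h)$, and let $\mu$ be a fixed Borel probability on it. A strictly stationary field $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})\in\mathcal E\times[0,1]$, with $X_{\mathbf i}\sim\mu$, is observed on a cube $I_n$ of $n$ sites. For a fixed $s\in(0,1]$, we assume that $r(x)=E(Y\mid X=x)$ satisfies
$$|r(x)-r(y)|\le d(x,y)^s.\tag{2.1}$$
The error on a set $\mathcal C\subset\mathcal E$ is $\|\hat r-r\|_{\mathcal C}=\sup_{\mathcal C}|\hat r-r|$. An estimator is *site-blind* if it is a symmetric function of the $n$ observations. In our lower bounds, estimators may be randomized and may depend on $\mu$ and on all fixed parameters.

### 2.1. The estimators

Given $h>0$ and a tolerance $\omega\in(0,1)$, let $\{x_j\}$ be a maximal $(\omega/2)^{1/s}h$-separated subset of $\mathcal C$, and put $K_j(x)=K(d(x,x_j)/h)$. For a set of sites $I$, define
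$$r_I(x_j)=\frac{\sum_{\mathbf i\in I}Y_{\mathbf i}K_j(X_{\mathbf i})}{\sum_{\mathbf i\in I}K_j(X_{\mathbf i})}\qquad(0/0=0),$$
and extend $r_I$ to $\mathcal C$ by its value at a nearest $x_j$. The *kernel estimate* is $r_n=r_{I_n}$. It is site-blind.

Next let $g=2\lceil\log n\rceil+1$. Choose $G=g^N$ subcubes $I^1,\dots,I^G$ of $I_n$, of side $\lfloor n^{1/N}/(2g)\rfloor$ and at mutual distances at least this side. The *median estimate* is
$$\tilde r_n(x)=\operatorname{median}\{r_{I^1}(x),\dots,r_{I^G}(x)\}.$$

### 2.2. Spatial dependence measures

We use the two conditions of [7], the first as an inequality. Fix $C_0\ge10$, $\varepsilon\in[0,1]$ and $\theta>0$, and write $\nu=N/\theta$.

**Local dependence condition.** For every ball $B$ and all $\mathbf i\ne\mathbf k$,
$$P(X_{\mathbf i}\in B,\ X_{\mathbf k}\in B)\le C_0\,\mu(B)^{1+\varepsilon}.\tag{2.2}$$

**Mixing condition.** Let $\alpha(U,V)$ be the supremum of $|P(F\cap F')-P(F)P(F')|$ over $F\in\sigma(U)$ and $F'\in\sigma(V)$. For disjoint finite sets of sites $S,T$,
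$$\alpha(Z_S,Z_T)\le C_0\min(|S|,|T|)\operatorname{dist}(S,T)^{-\theta}.\tag{2.3}$$

We denote by $\mathcal P$ the class of laws satisfying (2.1)–(2.3).

### 2.3. Assumptions on the kernel and the design

The following assumptions hold throughout.

**HK.** $0\le K\le 1_{[0,1]}$, and $\inf_{[0,c]}K>0$ for every $c<1$.

**H.** There is a function $\Lambda(h)\to\infty$ and there are $\kappa,\tau\in[0,\infty)$ such that, as $h\to0$ and for each $c>0$,
$$\sup_{x\in\mathcal C}\Big|\frac{-\log\mu(B(x,h))}{\Lambda(h)}-1\Big|\to0,\qquad\frac{\Lambda(ch)}{\Lambda(h)}\to c^{-\kappa},\qquad\frac{s\log(1/h)}{\Lambda(h)}\to\tau.$$

In dimension $D$ one has $\kappa=0$ and $\tau=s/D$. The case $\tau=0$ is the infinite-dimensional one, and it contains every design with $\kappa>0$.

Let $M(h)$ be the largest cardinality of an $h$-separated subset of $\mathcal C$. Let $\beta$ and $\bar\beta$ be the lower and upper limits of $\log M(2^{1/s}h)/\Lambda(h)$. Disjoint balls have total mass at most one, so $\bar\beta\le1$. A maximal separated set gives a covering, so
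$$\mu(\mathcal C)>0\quad\Longrightarrow\quad\beta\ge2^{-\kappa/s}.\tag{2.4}$$
Put $\beta^*=\bar\beta$ if $\kappa\bar\beta=0$, and $\beta^*=1$ otherwise.

## 3. Main results

We let $h\to0$ and $n\to\infty$ so that $\log n/\Lambda(h)\to a\in(0,\infty)$. An estimator *succeeds at $a$* if, for each tolerance $\omega$,
$$\sup_{P\in\mathcal P}P\big(\|\hat r-r\|_{\mathcal C}>(1+\omega)h^s\big)\to0.$$
A class of estimators *fails at $a$* if
$$\liminf\ \inf_{\hat r}\ \sup_{P\in\mathcal P}P\big(\|\hat r-r\|_{\mathcal C}\ge h^s\big)\ge\tfrac12 .$$
The class has *critical exponent* $A$ if it fails at every $a<A$ and one of its members succeeds at every $a>A$. For $b\in[0,1]$, define
$$A(b)=\max\Big\{1+2\tau,\ \ (1+\tau)(1+\nu)-(\varepsilon-\tau-b)_++(\tau-\varepsilon)_+(1-\nu)_+\Big\}.\tag{3.1}$$
The first term is the exponent of independent sampling.

### 3.1. Local convergence

At a single point, the sites do not change the exponent.

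**Theorem 1.** *For any $\mathcal C$, the class of all estimators fails at every $a<A(0)$. If $\mathcal C$ is a single point, $r_n$ succeeds at every $a>A(0)$.*

Note that $A(0)=1+2\tau$ if and only if $\varepsilon\theta\ge N(1+\min(\tau,\varepsilon))$. Hence no condition on $\theta$ alone, such as $\theta>2N$, gives the rate of independent sampling uniformly over $\mathcal P$ for all $\varepsilon>0$.

### 3.2. Uniform convergence over a set

The following inequality is of independent interest. It treats polynomially many coordinates under strong mixing, and their number does not enter the condition on the mixing coefficient.

**Lemma 2.** *Fix $L,\eta>0$ and let $p\to0$. Let $\xi_1,\dots,\xi_Q$ be random vectors in $[0,1]^M$, with $Q,M\le p^{-L}$. Suppose that $\alpha(\xi_S,\xi_T)\le\psi\min(|S|,|T|)$ for all disjoint $S,T$, where $Q\psi\le p^\eta$. Then, outside an event of probability $O(p^{\eta/4})$,*
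$$\Big|\sum_i(\xi_{ij}-E\xi_{ij})\Big|\le p^{-\eta/4}\Big(1+\Big(\sum_iE\xi_{ij}\Big)^{1/2}\Big)\qquad\text{for all }j\le M.$$
*The implied constant depends only on $L$ and $\eta$.*

**Theorem 3.** *(i) The class of site-blind estimators fails at every $a<A(\beta)$.*

*(ii) The kernel estimate $r_n$ succeeds at every $a>A(\beta^*)$.*

**Theorem 4.** *The median estimate $\tilde r_n$ succeeds at every $a>\max\{A(0),(1+2\tau)\nu\}$.*

**Corollary 5.** *(i) If $\beta^*=\beta$ or $\beta\ge\varepsilon-\tau$, the critical exponent of site-blind estimators is $A(\beta)$.*

*(ii) If $\tau=0$, or $\theta\ge N/2$, or $\varepsilon\le\tau$, the critical exponent of all estimators is $A(0)$.*

*(iii) One has $A(\beta)>A(0)$ if and only if*
$$\beta>0,\qquad\varepsilon>\tau,\qquad\theta\max(\tau,\varepsilon-\beta)<N(1+\tau).$$

By (2.4), part (i) applies with $\beta=1$ whenever $\kappa=0$ and $\mu(\mathcal C)>0$.

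## 4. Examples

Let $\rho_n$ be the infimum of the numbers $\rho$ for which some estimator satisfies $\sup_{\mathcal P}P(\|\hat r-r\|_{\mathcal C}>\rho)\le1/4$. Define $\rho_n^{\rm blind}$ in the same way with site-blind estimators. A critical exponent $A$ gives bounds on these errors: solve $\Lambda(h)=a^{-1}\log n$, then let $a$ tend to $A$ from either side and let $\omega\to0$.

### 4.1. Finite fractal dimension

Suppose that $\mu(\mathcal C)>0$ and $\mu(B(x,h))\asymp h^D$ uniformly on $\mathcal C$. Then $\rho_n^{\rm blind}=n^{-s/(DA(1))+o(1)}$ for every $\theta>0$, and $\rho_n=n^{-s/(DA(0))+o(1)}$ for $\theta\ge N/2$. When $\varepsilon=1$ and $D>s$,
$$DA(1)=\max\{2s+D,\ (s+D)(1+\nu)\},\qquad DA(0)=2s+\max\{D,\ (s+D)\nu\}.$$
This gives the two thresholds announced in the Introduction.

### 4.2. Curves with geometrically decreasing coefficients

Let $X=\sum_{k\ge1}2^{-k}U_ke_k$, where $(e_k)$ is orthonormal in a Hilbert space and the $U_k$ are independent and uniform on $[0,1]$. Let $\mathcal C$ be the support of $\mu$, and put $k_0=\lceil\log_2(2/h)\rceil$.

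For $x\in\mathcal C$, the event $X\in B(x,h)$ holds if the first $k_0$ coordinates of $X-x$ are below $h/(2\sqrt{k_0})$ in modulus, and only if they are below $h$. Thus H holds with $\Lambda(h)=\log^2(1/h)/(2\log2)$, $\kappa=\tau=0$ and $\beta=1$. For all $\theta$ and $\varepsilon$, the critical exponents are
$$A^{\rm blind}=1+N/\theta,\qquad A^{\rm all}=\max\{1,\ 1+N/\theta-\varepsilon\}.\tag{4.1}$$
So if $\varepsilon>0$, ignoring the sites raises the required sample size to a power greater than one, however large $\theta$ is.

### 4.3. Brownian curves

Let $\mu$ be Wiener measure on $L^2[0,1]$, with eigenvalues $\lambda_k=\pi^{-2}(k-\frac12)^{-2}$. If $x$ has Karhunen–Loève coordinates $\sqrt{\lambda_k}z_k$, then
$$-\log Ee^{-u\|X-x\|^2}=\tfrac12\log\cosh\sqrt{2u}+\sum_k\frac{u\lambda_kz_k^2}{1+2u\lambda_k}.$$
For $\mu$-almost every $x$, the Cesàro means of $z_k^2$ tend to $1$. Summation by parts then shows that the right side is equivalent to $\frac34\sqrt{2u}$ as $u\to\infty$.

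De Bruijn's Tauberian theorem [3, Theorem 4.12.9] states that, for $V\ge0$, the relation $-\log Ee^{-uV}\sim c\sqrt u$ implies $-\log P(V\le v)\sim c^2/(4v)$ as $v\to0$. Hence $-\log\mu(B(x,h))\sim9/(32h^2)$ for almost every $x$; such asymptotics are due to Dereich [10]. Egorov's theorem along $h=1/k$, together with monotonicity in $h$, gives compact sets of probability arbitrarily close to $1$ on which this holds uniformly. On these sets $\kappa=2$ and $\tau=0$, and (2.4) gives $\beta\ge1/4$ when $s=1$. Corollary 5 yields exact constants.

**Corollary 6.** *Let $\mathcal C$ be such a set, and let $s=1$, $\varepsilon\le1/4$ and $\theta>0$. Then*
$$\rho_n^{\rm blind}\sim\Big(\frac{9\,(1+N/\theta)}{32\log n}\Big)^{1/2},\qquad\rho_n\sim\Big(\frac{9\max\{1,\,1+N/\theta-\varepsilon\}}{32\log n}\Big)^{1/2}.$$

## 5. Conclusion and discussion

Polynomial mixing allows rare spatial clusters whose covariates fall in one small ball. The local dependence condition makes such a cluster unlikely in any given ball, but it does not prevent one from occurring in some ball. Once the sites are erased, the cluster can hide the signal in that ball from every estimator. When the sites are kept, it affects few subcubes and the median removes it.

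Our statements are minimax statements, and the least favourable fields vary with $n$. We do not treat the boundary value of $a$, so logarithmic factors in Section 4.1 are not determined. Outside the conditions of Corollary 5, the critical exponents are only bracketed. This concerns unrestricted estimators when $0<\tau<\varepsilon$ and $\theta<N/2$, and site-blind estimators when $\beta<\min(\beta^*,\varepsilon-\tau)$.

## 6. Appendix

Write $t=h^s$ and $p=e^{-\Lambda(h)}$, so that $t=p^{\tau+o(1)}$ and $n=p^{-a+o(1)}$. The letters $c,C$ denote positive constants. Constants and $o(1)$ terms are uniform over $\mathcal P$ and over the points of $\mathcal C$. We write $P_If=|I|^{-1}\sum_{\mathbf i\in I}f(Z_{\mathbf i})$, $P_n=P_{I_n}$ and $Ef=Ef(Z_{\mathbf 0})$.

### 6.1. Preliminary lemmas

We recall three known facts.

**Lemma 7.** *(i) (Dehling and Philipp [9].) If $U,V$ are random vectors with Euclidean norms at most $u,v$, then $|E\langle U,V\rangle-\langle EU,EV\rangle|\le C_1uv\,\alpha(U,V)$, where $C_1$ is an absolute constant.*

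*(ii) (Freedman [12].) If a martingale $W$ starts at $0$, has increments bounded by $1$ and has predictable variance $V$, then $P(|W|\ge x,\ V\le v)\le2\exp\{-x^2/(2v+2x)\}$.*

*(iii) (Barbour and Hall [1].) A sum of independent Bernoulli variables with parameters $\pi_i$ is within $\max_i\pi_i$, in total variation, of the Poisson law with the same mean.*

For $m=\ell^N\le n$, we use the usual blocking (see [2, 18]). A grid of mesh $\ell$ divides $I_n$ into at most $2^Nn/m$ *boxes* of at most $m$ sites. We colour the boxes with $2^N$ colours according to the parities of their indices. Boxes of the same colour are more than $\ell$ apart.

**Lemma 8.** *Let $f_1,\dots,f_M$ take values in $[0,1]$, with $\sum_jf_j\le\Gamma$, $Ef_j\le\bar p$ and $Ef_j(Z_{\mathbf i})f_j(Z_{\mathbf k})\le\bar q$ for $\mathbf i\ne\mathbf k$, where $\bar q\ge\bar p^2$. Put $\vartheta=\min(1,\nu)$. Then*
$$E\max_j|P_nf_j-Ef_j|\le C\Big\{\frac{m\log(2M)}{ny}+\Gamma m^{-1/\nu}+y\Big(\frac{\bar p}m+V\Big)\Big\}$$
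*in each of the following cases:*

*(a) $0<y\le1$ and $V=\bar q^{\,1-\vartheta}m^{-\vartheta/\nu}\log(2m)$;*

*(b) $0<y\le\min(m/2,1/\bar p)$ and $V=M\bar q$.*

*Proof.* Add the coordinate $f_0=0$ and let $F(S)=\log\sum_{j=0}^Me^{S_j}$. Then $F(S)\ge\max_jS_j$ and $F(0)\le\log(2M)$.

Fix a colour and a sign. For a box of that colour, put $z_j=m^{-1}\sum_{\mathbf i\in\rm box}f_j(Z_{\mathbf i})$ and $v=\pm y(z-Ez)$. Let $S$ be the sum of the vectors $v$ of the earlier boxes of that colour. The gradient $w=\nabla F(S)$ is a probability vector, so its Euclidean norm is at most $1$. Lemma 7(i), applied site by site, gives
$$|E\langle w,z-Ez\rangle|\le C\Gamma m^{-1/\nu}.\tag{6.1}$$
If $\|v\|_\infty\le1$, then
$$F(S+v)-F(S)=\log\sum_jw_je^{v_j}\le\langle w,v\rangle+\sum_jw_jv_j^2.\tag{6.2}$$

In case (a), (6.2) always applies. The vector with coordinates $(f_j(Z_{\mathbf i})-Ef_j)(f_j(Z_{\mathbf k})-Ef_j)$ has norm at most $2\Gamma$. Lemma 7(i), applied to pairs of sites, therefore gives
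$$E\sum_jw_jv_j^2\le y^2\big(\max_j\operatorname{Var}z_j+C\Gamma m^{-1/\nu}\big).$$
The covariance of $f_j$ at lag $\mathbf i\ne\mathbf 0$ is at most $\min(\bar q,C\|\mathbf i\|^{-\theta})\le C\bar q^{\,1-\vartheta}\|\mathbf i\|^{-\theta\vartheta}$. Since $\theta\vartheta\le N$, summation gives $\operatorname{Var}z_j\le\bar p/m+CV$.

In case (b), let $o_j=m^{-2}\sum_{\mathbf i\ne\mathbf k}f_j(Z_{\mathbf i})f_j(Z_{\mathbf k})$, the sum being over the box. Then $z_j^2\le z_j/m+o_j$ and $Eo_j\le\bar q$.

Suppose that $\|v\|_\infty=|v_j|>1$. Since $yEz_j\le1$, we have $z_j>1/y\ge2/m$ and $|v_j|\le yz_j$. Hence $v_j^2\le2y^2o_j$, and
$$F(S+v)-F(S)\le\|v\|_\infty\le\langle w,v\rangle+2\|v\|_\infty^2\le\langle w,v\rangle+4y^2o_j.$$
Together with (6.2), this shows that in all circumstances
$$F(S+v)-F(S)\le\langle w,v\rangle+y^2\Big(\langle w,z\rangle/m+\bar p^2+4\sum_jo_j\Big).$$

In both cases, by (6.1), the expected increment of $F$ is at most $Cy\Gamma m^{-1/\nu}+Cy^2(\bar p/m+V)$. Sum over boxes, colours and signs, and multiply by $m/(ny)$. ∎

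**Reduction to empirical means.** In all proofs of upper bounds, $f_1,\dots,f_M$ is the list of the functions $K_j(X)$ and $YK_j(X)$. Put $\Delta=\omega t\min_jEK_j/8$. By HK, H and (2.2), used at radii $ch$ with $c$ arbitrarily close to $1$, we may take
$$\bar p=p^{1+o(1)},\qquad\bar q=p^{1+\varepsilon+o(1)},\qquad\Delta=p^{1+\tau+o(1)}\le\bar p.$$
The balls of radius $(\omega/2)^{1/s}h/2$ about the $x_j$ are disjoint, so $M\le p^{-L}$ for a constant $L$.

Let $\bar r_j=E(YK_j)/EK_j$. By (2.1), $|\bar r_j-r(x)|\le(1+\omega/2)t$ when $x_j$ is nearest to $x$. If the means of $K_j$ and $YK_j$ over $I$ both deviate by at most $\Delta$, then
$$|r_I(x_j)-\bar r_j|\le\frac{2\Delta}{EK_j/2}\le\frac{\omega t}2.\tag{6.3}$$
An estimator that satisfies the last bound for every $j$ has error at most $(1+\omega)t$.

**Lemma 9.** *Consider a subfamily of at most $p^{-b+o(1)}$ of these functions, whose sum is at most $p^{-o(1)}$. If $a>A(b)$, then $P(\max_j|P_nf_j-Ef_j|>\Delta/4)\le p^c$ for small $h$, the maximum being over the subfamily.*

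*Proof.* For a small $\eta>0$, take
$$m=p^{-(1+\tau)\nu-\eta+o(1)},\qquad y=\frac m{n\Delta p^\eta}=p^{a-(1+\tau)(1+\nu)-2\eta+o(1)}.$$
Since $a>(1+\tau)(1+\nu)-1$ and $a>1+2\tau$, we have $m\le n$ and $y\le\min(m/2,1/\bar p)$. The first two terms in Lemma 8 are at most $p^c\Delta$. The third is $\Delta(\bar p+mV)/(n\Delta^2p^\eta)$, and $\bar p/(n\Delta^2)=p^{a-1-2\tau+o(1)}$.

If $\varepsilon-\tau-b\le0$, then $y\le1$, and case (a) gives
$$mV/(n\Delta^2)\le p^{a-(1+\tau)(1+\nu)-(\tau-\varepsilon)(1-\vartheta)-\eta+o(1)}.$$
Otherwise case (b) gives
$$mV/(n\Delta^2)\le p^{a-(1+\tau)(1+\nu)+\varepsilon-\tau-b-\eta+o(1)}.$$
For small $\eta$, all these exponents exceed $2\eta$. Markov's inequality concludes. ∎

**Fields with clusters.** All lower bounds use the following construction, together with the standard reduction to testing (see [4, 19]). Take $2^{1/s}h$-separated points $x_1,\dots,x_M$ in $\mathcal C$, and put
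$$g_j=\big(1-d(\cdot,x_j)^s/t\big)_+,\qquad p_j=\int g_j\,d\mu=p^{1+o(1)},\qquad d\mu_j=g_j\,d\mu/p_j.$$
For $\sigma\in\{-1,1\}^M$, let $r_\sigma=\frac12+t\sum_j\sigma_jg_j$. The balls $B_j=B(x_j,h)$ are disjoint and each $tg_j$ satisfies (2.1). For $x\in B_j$ and $y\in B_k$ with $j\ne k$,
$$|r_\sigma(x)-r_\sigma(y)|\le2t-d(x,x_j)^s-d(y,x_k)^s\le d(x,y)^s,$$
by the triangle inequality for $d^s$. So $r_\sigma$ satisfies (2.1).

Choose $m=\ell^N$, a number $\lambda\in(0,1)$, a law $\pi$ on the symbols $(j,\pm)$, and numbers $c_j,\delta_j\ge0$ with $\sum_jc_j+\max_j\delta_j\le1$. The field is built in three steps.

1. Each site $\mathbf v$ is independently a *germ* with probability $\lambda$. A germ has an independent mark of law $\pi$, and its *cube* is $\mathbf v+\{0,\dots,\ell-1\}^N$. A site is *exposed* if it lies in exactly one such cube. This has probability $q=m\lambda(1-\lambda)^{m-1}$.
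2. Given the marked germs, the sites receive independent labels. For each $j$, a site receives the background label $(j,+)$ with probability $c_j$. A site exposed to a mark $(j,\pm)$ *copies* that mark with probability $\delta_j$. The remaining probability goes to the label $0$. Put $u_j^\pm=q\delta_j\pi(j,\pm)$ and $u_j=u_j^++u_j^-$.
3. Given the labels, the observations are independent. The label $(j,\pm)$ gives $X\sim\mu_j$ and $Y=(1\pm\sigma_j)/2$. The label $0$ gives $Y=1/2$ and $X\sim\mu_0$, the normalization of $\mu-\sum_j(c_j+u_j)\mu_j$.

**Lemma 10.** *Suppose that, for every $j$,*
$$c_j+u_j^+-u_j^-=2tp_j,\qquad c_j+u_j\le p_j/2,\qquad m\lambda\le\tfrac12,\qquad\sum_ku_k\le m^{-1/\nu}.$$
*Suppose also that either $m=1$ or $u_j\delta_j\le p_j^{1+\varepsilon}$ for every $j$. Then the field belongs to $\mathcal P$, and its regression function is $r_\sigma$.*

*Proof.* The second condition ensures that $\mu_0$ is a probability, with normalizing constant at least $1/2$. The field is stationary and $X_{\mathbf i}\sim\mu$. The first condition gives $r=r_\sigma$.

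Given the germs, the $X_{\mathbf i}$ are independent, with laws bounded by $2\mu+\gamma_{\mathbf i}$. Here $\gamma_{\mathbf i}=\delta_j\mu_j$ if $\mathbf i$ is exposed to a mark $(j,\pm)$, and $\gamma_{\mathbf i}=0$ otherwise. We have $E\gamma_{\mathbf i}=\sum_ju_j\mu_j\le\mu/2$ and $m\lambda\le2q$. Two exposed sites use either distinct germs or the same germ, so
$$E\gamma_{\mathbf i}(B)\gamma_{\mathbf k}(B)\le\Big(2\sum_ju_j\mu_j(B)\Big)^2+2\cdot1_{\{m>1\}}\sum_ju_j\delta_j\mu_j(B)^2.$$
Since $\mu_j(B)^2\le(\mu(B\cap B_j)/p_j)^{1+\varepsilon}$, the right side is at most $3\mu(B)^{1+\varepsilon}$. This gives (2.2) with constant $4+2+3=9$.

If $\operatorname{dist}(S,T)\ge\ell$, then $Z_S$ and $Z_T$ are independent. Otherwise, realize steps 2 and 3 with independent randomness at each site. Let $Z^0_{\mathbf i}$ be the observation that this randomness gives in the absence of germs. We can arrange that it differs from $Z_{\mathbf i}$ only when $\mathbf i$ copies a mark. Since $Z_S^0$ is independent of $Z_T$,
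$$\alpha(Z_S,Z_T)\le2|S|\sum_ju_j\le2|S|\,\ell^{-\theta}.$$
The same holds with $|T|$ in place of $|S|$, which proves (2.3). ∎

### 6.2. Proof of the result for the local case

*Proof of Theorem 1.* The upper bound follows from (6.3) and Lemma 9 with $b=0$.

For the lower bound, use one point $x_1$ and put $\Delta_1=2tp_1=p^{1+\tau+o(1)}$. Choose $u,\delta_1,m$ from one row of the following table. The third row is used only when $\varepsilon<\tau$.

| $u$ | $\delta_1$ | $m$ | exponent of $1/p$ in $mu\delta_1/\Delta_1^2$ |
|---|---|---|---|
| $p_1/2$ | $1$ | $1$ | $1+2\tau$ |
| $\Delta_1$ | $\min(1,p_1^{1+\varepsilon}/\Delta_1)$ | $\lfloor u^{-1/\theta}\rfloor^N$ | $(1+\tau)(1+\nu)-(\varepsilon-\tau)_+$ |
| $p_1^{1+\varepsilon}/2$ | $1$ | $\lfloor u^{-1/\theta}\rfloor^N$ | $(1+\tau)(1+\nu)+(\tau-\varepsilon)(1-\nu)$ |

In each row $q:=u/\delta_1\to0$; in the second, $q\le\max(\Delta_1,4t^2)$. By continuity, some $\lambda\le2q/m$ gives this exposure probability. Put $c_1=0$ and $\pi(1,\pm)=(1\pm\varrho)/2$, where $\varrho=\Delta_1/u\le1$. Then $u_1=u$, and Lemma 10 applies.

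The sample is generated from the germs, with their signs multiplied by $\sigma_1$, by a rule which does not depend on $\sigma_1$. At most $2^N(n+m)$ potential germs matter. Each contributes at most $2\lambda\varrho^2$ to the squared Hellinger distance between the hypotheses $\sigma_1=\pm1$. That squared distance is therefore at most
$$C\Big(q+\frac{n\Delta_1^2}{mu\delta_1}\Big).$$
The largest exponent in the table is $A(0)$. So if $a<A(0)$, this bound tends to zero for one of the rows. The two regression functions differ by $2t$ at $x_1$. Hence any estimator errs by at least $t$ with probability at least $\frac12-o(1)$ under one of the two hypotheses. ∎

### 6.3. Proofs of the results for the uniform case

The next lemma replaces the union bound.

**Lemma 11.** *Let $W_1,\dots,W_R$ be random subsets of $\{1,\dots,M\}$, with $R=2^l$ and $P(j\in W_k)\le\rho$ for all $j,k$. Suppose that the $\alpha$-coefficient between any two disjoint subfamilies is at most $\alpha_*$. If $0<\zeta<1$ and $M\zeta^l<1$, then*
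$$P\Big(\bigcap_kW_k\ne\emptyset\Big)\le R(\rho+C_1\alpha_*)/\zeta.$$

*Proof.* Let $W,W'$ be the intersections of two disjoint nonempty subfamilies, and let $x>0$. The vectors $U=1_W1_{\{|W|\le x\}}$ and $V=1_{W'}1_{\{|W'|\le x\}}$ have norms at most $\sqrt x$, and $\langle EU,EV\rangle\le\rho x$. By Lemma 7(i), $E\langle U,V\rangle\le(\rho+C_1\alpha_*)x$. Markov's inequality gives
$$P(|W\cap W'|>\zeta x)\le P(|W|>x)+P(|W'|>x)+(\rho+C_1\alpha_*)/\zeta.$$
Apply this along a binary tree, with $x=M,M\zeta,\dots,M\zeta^{l-1}$ at the successive levels. ∎

*Proof of Lemma 2.* Put $E_j=\sum_iE\xi_{ij}$ and $T_j=(1+\sqrt{E_j})\log^2p$. Call a set $S$ of indices *bad for $j$* if $|\sum_{i\in S}(\xi_{ij}-E\xi_{ij})|>T_j$. A singleton is never bad.

Order $S$ and let $(\mathcal F_i)$ be the natural filtration of $(\xi_i)_{i\in S}$. By Lemma 7(i), the sum $\sum_{i\in S}|E(\xi_{ij}\mid\mathcal F_{i-1})-E\xi_{ij}|$ has mean at most $C_1|S|\psi$. When this sum is at most $1$, the martingale part has predictable variance at most $E_j+1$. Markov's inequality and Lemma 7(ii) give
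$$P(S\text{ is bad for }j)\le C_1|S|\psi+2e^{-(\log^2p)/16}.\tag{6.4}$$

Take $\zeta=p^{\eta/2}$, an integer $l>2L/\eta$, $R=2^l$ and $k=\lceil p^{-\eta/(8R)}\rceil$. Split $\{1,\dots,Q\}$ recursively into at most $k$ nearly equal parts, until singletons are reached. The resulting tree has depth at most $H=\lceil8RL/\eta\rceil$. The sizes of its internal nodes sum to at most $HQ$.

For each internal node $S$ and each choice of $R$ of its children, apply Lemma 11 to the sets of coordinates for which these children are bad. We may take $\alpha_*=|S|\psi$, and $\rho$ equal to the right side of (6.4). The failure probabilities sum to at most
$$Ck^R\zeta^{-1}\big(Q\psi+Qe^{-(\log^2p)/16}\big)=O(p^{\eta/4}).$$
Outside this event, no node has $R$ children that are bad for the same $j$.

Now fix $j$. Replace the root by its children, and continue to replace each bad node by its children. At most $HR^H$ nodes are replaced. We obtain a partition of $\{1,\dots,Q\}$ into at most $kHR^H$ sets, none of them bad for $j$. The total deviation is therefore at most $kHR^HT_j$, which is below $p^{-\eta/4}(1+\sqrt{E_j})$ for small $p$. ∎

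**Subsampling.** We use the following observation twice. Suppose that, given the data, a variable $T$ has mean $z=P_If_j$ and variance at most $z/n_0$. By Chebyshev's inequality,
$$|T-z|\le\tfrac14\max(\Delta,|z-Ef_j|)$$
except with conditional probability at most $32\bar p/(n_0\Delta^2)$. Outside this exception,
$$|z-Ef_j|>\Delta\ \Rightarrow\ |T-Ef_j|>\tfrac\Delta2,\qquad|z-Ef_j|\le\tfrac\Delta4\ \Rightarrow\ |T-Ef_j|\le\tfrac\Delta2.\tag{6.5}$$

*Proof of Theorem 3(i).* By Theorem 1, we may assume $A(0)\le a<A(\beta)$. Then $\beta>0$, $\varepsilon>\tau$ and
$$1+2\tau\le a<(1+\tau)(1+\nu)-\chi,\qquad\text{where }\chi=(\varepsilon-\tau-\beta)_+.$$

*Step 1: the fields.* Take $M\ge p^{-\beta+o(1)}$ separated points and a small $\eta>0$. Put $\pi(j,-)=1/M$ and
$$\lambda=\frac{p^{-\eta}}n,\qquad m=p^{-(a-1-\tau+\chi+2\eta)+o(1)},\qquad c_j=\frac{2tp_j}{1-qn/(mM)},\qquad\delta_j=\frac{nc_j}m.$$
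Then $u_j=c_j\,qn/(mM)$, so $c_j-u_j=2tp_j$. The quantities
$$\frac{qn}{mM}\le\frac{\lambda n}M\le p^{\beta-\eta+o(1)},\qquad\delta_j=p^{\chi+2\eta+o(1)},\qquad m\lambda=p^{1+\tau-\chi-3\eta+o(1)}$$
all tend to zero, and so do $m/n$ and $\sum_jc_j\le4t$. Moreover, for small $\eta$,
$$\sum_ju_j\le p^{1+\tau-\eta+o(1)}\le m^{-1/\nu},\qquad u_j\delta_j\le p^{1+\tau+\beta+\chi+\eta+o(1)}\le p_j^{1+\varepsilon}.$$
By Lemma 10, the field belongs to $\mathcal P$ for every $\sigma$. Give $\sigma$ the uniform prior. It is independent of the germs and the labels.

*Step 2: an isolated cluster.* The number of germs whose cube lies in $I_n$ is binomial, with mean $(1-o(1))\lambda n\to\infty$. Call such a germ *isolated* if no other cube meets its cube, and no other germ whose cube meets $I_n$ has the same mark. A given germ fails to be isolated with probability at most $2^N(m\lambda+n\lambda/M)\to0$. By Markov's inequality, an isolated germ exists with probability tending to one.

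Condition on marked germs for which this holds, and let $(J,-)$ be the mark of the first isolated germ. Condition also on all $\sigma_j$ with $j\ne J$.

*Step 3: the cluster hides $\sigma_J$.* Let $S_\pm$ be the numbers of labels $(J,\pm)$ in $I_n$. Let $\mathcal L$ be the array of labels on $I_n$, with both labels $(J,\pm)$ replaced by $0$. The unordered sample can be generated from $(\mathcal L,S_+,S_-)$. Changing the sign of $\sigma_J$ has the same effect on it as exchanging $S_+$ and $S_-$. We show that the law of this triple is almost invariant under the exchange.

Put $w_{\mathbf i}=P(\mathcal L_{\mathbf i}=0)\ge1/2$. Given $\mathcal L$, the labels of the sites with $\mathcal L_{\mathbf i}=0$ are independent. Such a site has label $(J,+)$ with probability $c_J/w_{\mathbf i}$. It has label $(J,-)$ with probability $\delta_J/w_{\mathbf i}$ if it lies in the isolated cube, and with probability $0$ otherwise.

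Apply Lemma 7(iii) to the count outside the cube and to the total count inside it. The latter is split at random in the fixed ratio $c_J:\delta_J$, and splitting a Poisson variable gives independent Poisson variables. Since $c_J\le\delta_J$, the conditional law of $(S_+,S_-)$ is within $6\delta_J$ of a product of Poisson laws with means
$$\lambda_+=c_J\sum_{\mathbf i\in I_n}\frac{1_{\{\mathcal L_{\mathbf i}=0\}}}{w_{\mathbf i}},\qquad\lambda_-=\delta_J\sum_{\mathbf i\in\rm cube}\frac{1_{\{\mathcal L_{\mathbf i}=0\}}}{w_{\mathbf i}}.$$
Both have expectation $\lambda_0=nc_J=m\delta_J$ and variance at most $\delta_J\lambda_0$.

Poisson laws with means $x$ and $\lambda_0$ have Hellinger affinity $\exp\{-(\sqrt x-\sqrt{\lambda_0})^2/2\}$. Their total variation distance is thus at most $|x-\lambda_0|/\sqrt{\lambda_0}$. Consequently the law of $(\mathcal L,S_+,S_-)$ is within $6\delta_J+2\sqrt{\delta_J}$ of
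$$\operatorname{law}(\mathcal L)\otimes\operatorname{Poisson}(\lambda_0)\otimes\operatorname{Poisson}(\lambda_0),$$
which is invariant under the exchange.

The laws of the unordered sample under $\sigma_J=\pm1$ are therefore within $16\sqrt{\delta_J}\to0$ of each other. Since $r_\sigma(x_J)=\frac12+t\sigma_J$, every site-blind estimator errs at $x_J$ by at least $t$ with Bayes probability at least $\frac12-o(1)$. ∎

*Proof of Theorem 3(ii).* Suppose first that $\kappa\bar\beta=0$. Then $M\le p^{-\bar\beta+o(1)}$. We also have $\sum_jf_j\le p^{-o(1)}$. This is clear if $\bar\beta=0$. If $\kappa=0$, the net points within distance $h$ of a given point are the centres of disjoint balls of radius $ch$. These balls all lie in a ball of radius $3h$ centred in $\mathcal C$, so H bounds their number by $p^{-o(1)}$. Lemma 9 and (6.3) now give the result.

In the remaining case $\kappa>0$, so $\tau=0$ and $a>A(1)=1+\nu$. Take $m=p^{-(a-1-\eta)+o(1)}$ and $n_0=n/m=p^{-1-\eta+o(1)}$. In each box draw one uniform site $\mathbf i_k$, independently of everything else. If that box has $m_k$ sites, put
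$$\xi_{kj}=\frac{m_k}mf_j(Z_{\mathbf i_k}),\qquad T_j=\frac1{n_0}\sum_k\xi_{kj}.$$
Given the drawn sites, Lemma 2 applies to each colour with $\psi=C_0m^{-1/\nu}$, because $(a-1-\eta)/\nu-1-\eta>\eta$ for small $\eta$. With probability tending to one,
$$\max_j|T_j-Ef_j|\le Cp^{-\eta/4}\,\frac{1+\sqrt{n_0\bar p}}{n_0}=p^{1+\eta/4+o(1)}\le\frac\Delta2.$$

Given the data, $T_j$ has mean $P_nf_j$ and variance at most $P_nf_j/n_0$. If some $j$ has $|P_nf_j-Ef_j|>\Delta$, apply (6.5) to the first such $j$. Then $|T_j-Ef_j|>\Delta/2$ with conditional probability at least $1/2$. Hence $P(\max_j|P_nf_j-Ef_j|>\Delta)\to0$, and (6.3) concludes. ∎

*Proof of Theorem 4.* Choose $0<\eta<a/\nu-1-2\tau$ and put $n_0=\lceil p^{-1-2\tau-\eta}\rceil$. From each subcube $I^k$, draw $n_0$ sites uniformly with replacement, independently of everything else. Let $T_{kj}$ be the mean of $f_j$ over these draws, and put
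$$W_k=\{j:\ |T_{kj}-Ef_j|>\Delta/2\}.$$
Each subcube has $n'=p^{-a+o(1)}$ sites. Lemma 9 for a single function and (6.5) give $P(j\in W_k)\le p^c$.

Conditionally on the draws, (2.3) bounds the $\alpha$-coefficient between two disjoint subfamilies of the $W_k$ by
$$C_0Gn_0(n')^{-1/\nu}=p^{a/\nu-1-2\tau-\eta+o(1)}\le p^c,$$
after decreasing $c$ if necessary. The two subfamilies use independent draws, so the bound also holds unconditionally. Apply Lemma 11 with $\zeta=p^{c/2}$ and a fixed $l>2L/c$. For $R=2^l$ distinct subcubes chosen uniformly at random, the corresponding sets $W_k$ have a common element with probability $O(p^{c/2})$.

Let $\Omega$ be the event that $|\tilde r_n(x_j)-\bar r_j|>\omega t/2$ for some $j$. On $\Omega$, at least $G/2$ of the local estimates violate (6.3) at that point. So there is an index $J$, depending only on the data, such that $|P_{I^k}f_J-Ef_J|>\Delta$ for at least $G/4$ subcubes.

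Given the data, the $R$ chosen subcubes are all among these with probability at least $8^{-R}$, once $G\ge8R$. By (6.5) and the independence of the draws, $J$ then belongs to all $R$ sets with probability at least $2^{-R}$. Therefore $P(\Omega)\le16^R\,O(p^{c/2})\to0$. ∎

*Proof of Corollary 5.* The function $A$ is constant on $\{b\ge\varepsilon-\tau\}$, and $\beta^*\ge\beta$. So (i) follows from Theorem 3.

For (ii), the lower bound is Theorem 1. If $\varepsilon\le\tau$, then $A(\beta^*)=A(0)$ and Theorem 3(ii) applies. If $\varepsilon>\tau$, then $A(0)\ge2\tau+(1+\tau)\nu$. This is at least $(1+2\tau)\nu$ when $\tau=0$ or $\nu\le2$, and Theorem 4 applies.

Finally, $A(\beta)>A(0)$ means that $(\varepsilon-\tau-\beta)_+<(\varepsilon-\tau)_+$ and that $(1+\tau)\nu>\tau+(\varepsilon-\tau-\beta)_+$. These are the conditions in (iii). ∎
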